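# Local Solutions of Empirical MAP and Empirical Partially Bayes with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical MAP estimation and empirical partially Bayesian (PB) learning have trivial global solutions in matrix factorization, so their usefulness rests on their local solutions. Nakajima and Sugiyama (2014) derived the truncation threshold and the shrinkage rule of these solutions for a fully observed matrix with known noise variance. We prove that the same formulas hold asymptotically when almost all entries are missing. For an $L\times M$ matrix with $L\asymp M$, it suffices to observe $M^{1+o(1)}$ random entries. The result describes every local minimum of fixed rank in the whole parameter space, and the noise variance may be estimated from the data. The main step shows that no local minimum concentrates on a few rows or columns, although the free energy contains no incoherence penalty.

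## 1 INTRODUCTION

Estimating the prior variances of a factorization model prunes unnecessary components. MAP and PB learning do this more cheaply than variational Bayes (VB), but their free energies diverge to $-\infty$ when a component is pruned. Nakajima and Sugiyama (2014) explained why they work nonetheless. In fully observed matrix factorization (MF), a singular component has a non-trivial local minimum exactly when its singular value exceeds an explicit threshold. See also Nakajima et al. (2019).

The computational advantage over VB arises only in harder models, such as MF with missing entries. There the free energy does not separate into singular components, and the evidence for useful local minima was experimental. Estimation of the noise variance was also left open.

Several lines of work treat neighboring problems. Keshavan and Montanari (2010), Nadakuditi (2014), and Barash and Gavish (2017) obtained sharp asymptotics in the high-noise regime considered here. Their estimators are defined by the singular value decomposition of the zero-filled matrix. Ge et al. (2016, 2017) described all local minima of matrix completion objectives after adding a penalty on large rows. Chen et al. (2020) avoided that penalty by analyzing a particular gradient descent trajectory, with noise well below the signal. To our knowledge, none of this work determines when the empirical Bayesian free energy has a local minimum, or what its local minima are.

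This paper answers both questions, with exact leading constants, for fixed rank and for signals on the scale of the threshold. Complete proofs are in the appendices.

## 2 BACKGROUND

In this section, we set up the model and the free energy, and recall the fully observed result.

### 2.1 Matrix Factorization with Missing Entries

Let $V=U^*+\mathcal E\in\mathbb R^{L\times M}$, where $L\le M$ and $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries. Each position belongs to the observed set $\Omega$ independently with probability $p$. The map $\mathcal P_\Omega$ sets the other entries to zero. Put

$$\alpha=L/M,\qquad d=pM,\qquad Y=\mathcal P_\Omega(V)/\sqrt p,\qquad J=Y/(\sigma\sqrt M).$$

We denote the singular values of $Y$ by $\gamma_1\ge\gamma_2\ge\cdots$, and those of $J$ by $g_h$.

We fit $U=\sigma BA^\top/\sqrt d$ with $A\in\mathbb R^{M\times k}$ and $B\in\mathbb R^{L\times k}$. The scale factor changes the free energy only by a constant. The rows are $a_j,b_i\in\mathbb R^k$, and the columns are $\boldsymbol a_h,\boldsymbol b_h$. All rows have prior $\mathcal N(0,C)$ with $C=\mathrm{diag}(c_1,\dots,c_k)$. Thus the ratio of the two prior variances is one, as in Nakajima and Sugiyama (2014). The noise variance of the model is $\omega\sigma^2$, where either $\omega=1$ or $\omega>0$ is estimated.

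### 2.2 Empirical PB and Empirical MAP

MAP ($\theta=0$) point-estimates both factors. PB ($\theta=1$) point-estimates the smaller factor $B$, and gives the $j$th row of $A$ the posterior $\mathcal N(a_j,\Sigma_j)$. Write

$$S_i=b_ib_i^\top,\quad S_j=a_ja_j^\top+\theta\Sigma_j,\quad S_B=\sum_iS_i,\quad S_A=\sum_jS_j .$$

Up to a constant, the free energy is

$$2F=|\Omega|\log\omega+\frac{V_0+\mathcal H}{\omega}+\operatorname{tr}C^{-1}(S_A+S_B)+(L+M)\log\det C-\theta\sum_j\log\det\Sigma_j, \tag{1}$$

where

$$V_0=\frac{\|\mathcal P_\Omega(V)\|_{\rm Fro}^2}{\sigma^2},\qquad \mathcal H=-2\langle J,BA^\top\rangle+\frac1d\sum_{(i,j)\in\Omega}b_i^\top S_jb_i .$$

A *local solution of rank $k$* is a local minimizer of (1) in all its variables, with $C\succ0$. In a model with $H\ge k$ components, it describes the state in which the other $H-k$ are pruned. Its estimator is $\widehat U=\sigma BA^\top/\sqrt d$.

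### 2.3 The Fully Observed Case

Let $\kappa=(1+\alpha-\theta)/2$, and define

$$\underline\gamma=\sigma\sqrt{L+M+2M\sqrt{\kappa(\kappa+\theta)}}, \tag{2}$$

$$\breve\gamma(\gamma)=\frac{\gamma^2-\theta M\sigma^2+\sqrt{\gamma^4-2(L+M)\sigma^2\gamma^2+\theta M^2\sigma^4}}{2\gamma}. \tag{3}$$

Thus $\underline\gamma^2/\sigma^2$ equals $2(L+M)$ for MAP and $L+M+\sqrt{2LM+L^2}$ for PB.

**Proposition 1** (Nakajima and Sugiyama, 2014, Theorems 1 and 2). *Let $p=1$ and $\omega=1$. The free energy of the $h$th singular component has a non-trivial local minimum if and only if $\gamma_h>\underline\gamma$. The estimated singular value is then $\breve\gamma(\gamma_h)$.*

An equivalent form will be convenient. Put

$$\Psi(t)=1+\alpha+\kappa/t+(\kappa+\theta)t,\qquad t_*=\sqrt{\kappa/(\kappa+\theta)}.$$

The function $\Psi$ is minimized at $t_*$, and $\underline\gamma^2=M\sigma^2\Psi(t_*)$. Moreover,

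$$\breve\gamma(\gamma)=\frac{\gamma t}{1+t},\quad\text{where } t\ge t_* \text{ solves } M\sigma^2\Psi(t)=\gamma^2. \tag{4}$$

## 3 THEORETICAL ANALYSIS

We let $M\to\infty$ under the following assumption. "With high probability" (whp) means with probability tending to one.

**Assumption 1.** *The ratio $\alpha\le1$ is bounded away from zero, and $d$ grows faster than every power of $\log M$. The signal is $U^*=\sigma B^*A^{*\top}/\sqrt d$. Here $A^*,B^*$ are deterministic, with a fixed number $H^*$ of columns, Frobenius norms $O(\sqrt M)$, and row norms at most $\log M$.*

The singular values of $\sqrt p\,U^*$ may therefore be any bounded multiples of $\underline\gamma$. No gap between singular values is assumed.

### 3.1 Analytic Forms of All Local Solutions

**Theorem 1.** *Fix $k\ge1$ and $\epsilon>0$. Under Assumption 1, the following hold whp, for both PB and MAP, with known or estimated noise variance.*

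*(i) If $\gamma_k\ge\underline\gamma+\epsilon\sigma\sqrt M$, a local solution of rank $k$ exists.*

*(ii) If $\gamma_k\le\underline\gamma-\epsilon\sigma\sqrt M$, no local solution of rank $k$ exists.*

*(iii) Every local solution of rank $k$ has $|\omega-1|\le\epsilon$. Let $\widehat u_h,\widehat v_h$ be the normalized columns of $B,A$, so that $\sqrt p\,\widehat U=\sum_{h\le k}\widehat\gamma_h\widehat u_h\widehat v_h^\top$. The $\widehat u_h$ are orthogonal, and $|\widehat v_h^\top\widehat v_l|\le\epsilon$ for $h\neq l$. After reordering the components,*

$$\big|\widehat\gamma_h-\breve\gamma(\max\{\gamma_h,\underline\gamma\})\big|+\|Y\widehat v_h-\gamma_h\widehat u_h\|+\|Y^\top\widehat u_h-\gamma_h\widehat v_h\|\le\epsilon\sigma\sqrt M .$$

(Outline of proof) When the factors are spread over their rows, the sum over $\Omega$ in (1) is close to its mean. Theorem 2 below supplies enough spreading at every local solution. The first-order conditions then give $\Psi(t)=g^2$, and the second-order conditions select the largest singular values and the larger root (Appendix D). For existence, we minimize (1) under auxiliary constraints and show that they are inactive (Appendix E). □

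**Theorem 2.** *Fix $k\ge1$ and $a\ge3$. Under Assumption 1, whp every local solution of rank $k$ has the following property. Any $M/(\log M)^{8a}$ coordinates of $\widehat u_h$ or $\widehat v_h$ have total squared mass $O((\log M)^{-a})$.*

(Outline of proof) The noise on a small set of rows acts as a Gaussian field on the remaining variables. We bound how well a solution of the remaining equations can fit this field (Appendix B). The gain is a strict fraction of the prior penalty on those rows, so stationarity forces their mass to vanish (Appendix C). □

The proofs adapt three known techniques: sign-pattern counting for low-rank matrices (Srebro et al., 2004), comparison with a planted model (Achlioptas and Coja-Oghlan, 2008), and the matrix Dyson equation (Ajanki et al., 2019).

### 3.2 Behavior of Local Solutions

Nakajima and Sugiyama (2014) compared their thresholds with the Marčenko–Pastur edge. They also observed that PB tends to select larger ranks in collaborative filtering. Theorem 1 makes their comparison rigorous with missing entries.

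**Corollary 1.** *Fix $H$. Under Assumption 1, whp:*

*(a) if $\alpha$ is bounded away from one, MAP has no local solution of rank $k$ with $H^*<k\le H$;*

*(b) PB has a local solution of every rank $k\le H$, even when $U^*=0$.*

*Proof.* By (F2), (F3) of Appendix A and Weyl's inequalities, $g_k\ge1+\sqrt\alpha-o(1)$ for fixed $k$, with asymptotic equality when $k>H^*$. Apply Theorem 1, using

$$1+\alpha+\sqrt{\alpha^2+2\alpha}<(1+\sqrt\alpha)^2\le2(1+\alpha),$$

where the last inequality is strict for $\alpha<1$. □

In case (a), the largest rank of a MAP local solution is therefore exactly $H^*$ once $H\ge H^*$ and $\gamma_{H^*}\ge\underline\gamma+\epsilon\sigma\sqrt M$.

### 3.3 Noise Variance Estimation

By Theorem 1(iii), every local solution of bounded rank estimates $\sigma^2$ consistently. Under Assumption 1, the collapse of the noise estimate reported by Nakajima and Sugiyama (2014) therefore cannot occur at a local minimum with a bounded number of active components.

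## 4 CONCLUSION

The threshold (2) and the shrinkage rule (3) govern all fixed-rank local solutions of empirical PB and empirical MAP, even when only $M^{1+o(1)}$ entries are observed. Unlike Proposition 1, the result is asymptotic. It does not cover growing rank, signals of larger order than the threshold, tensors, or the convergence of a particular algorithm.

## A PRELIMINARIES

Constants may depend on $k$ and on the constants in Assumption 1, and $c'$ denotes a positive constant. *Polylog* means bounded by a fixed power of $\log M$.

The letter $\nu$ denotes a *negligible* quantity, one bounded by a deterministic sequence that decays faster than every power of $1/\log M$. It may change from line to line. A set of size $\nu M$ is *small*. By a diagonal argument, a bound that holds whp with every power of $1/\log M$ also holds whp with some $\nu$. We write $\eta=(\log M)^{-a}$ for an arbitrary fixed $a\ge3$.

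Regard rows and columns as the vertices of a bipartite graph with edge set $\Omega$. Write $x_v$ for $b_i$ or $a_j$, and $X$ for the matrix with these rows. Define $x_v^*$ in the same way. Split $J=W+J^*$ into noise and signal. Let $\mathsf J,\mathsf W,\mathsf J^*$ be the corresponding symmetric matrices indexed by vertices.

The following facts hold whp.

**(F1)** Row degrees are $(1+\nu)d$, column degrees are $(1+\nu)\alpha d$, and

$$\Delta=\mathbf 1_\Omega/d-\mathbf 1\mathbf 1^\top/M\quad\text{satisfies}\quad\|\Delta\|=O(\sqrt{\log M/d}).$$

These are the Chernoff and matrix Bernstein bounds. Hence matrices $Z_w$ of fixed size and norm at most $d^{1/10}$, indexed by one side, satisfy the *mixing bound*

$$\sum_v\Big\|\frac1d\sum_{w\sim v}Z_w-\frac1M\sum_wZ_w\Big\|^2\le Md^{-3/4}, \tag{5}$$

where $v$ ranges over the other side.

**(F2)** We have $\|J^*-B^*A^{*\top}/M\|\le\nu$, $\|\mathcal P_\Omega(U^*)\|^2_{\rm Fro}=O(\sigma^2M)$, and $V_0=|\Omega|+O(M\log M)$. The first two follow from (F1), and the last from Gaussian concentration.

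**(F3)** We have $\|W\|\le1+\sqrt\alpha+o(1)$. For each fixed $\epsilon>0$, at least $c'(\epsilon)M$ singular values of $W$ exceed $1+\sqrt\alpha-\epsilon$.

The second claim of (F3) is the Marčenko–Pastur law under the Lindeberg condition (Bai and Silverstein, 2010). The first follows from Gaussian concentration and Theorem 3.1 of Bandeira and van Handel (2016). Given $\Omega$ as in (F1), that theorem gives

$$\mathbb E\|W\|\le(1+\epsilon)\Big(1+\sqrt\alpha+\nu+5\sqrt{\log M/(d\log(1+\epsilon))}\Big),\qquad0<\epsilon\le\tfrac12 .$$

In particular, $\|J\|=O(1)$.

**Counting.** Any $s\ge m$ polynomials of degree at most $D$ in $m$ variables realize at most $(O(Ds/m))^m$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

We use the following consequence. Consider a map on any subset of $\mathbb R^m$ with $M^{O(1)}$ coordinates, each bounded by $M^{O(1)}$. Suppose that each coordinate is a fixed semialgebraic function of $O(1)$ polynomials of bounded degree. Then its image contains an $M^{-10}$-net, in the maximum norm, of size $M^{O(m)}$. Indeed, comparing a coordinate with a grid value is decided by $O(1)$ polynomial signs, and we keep one point for each sign pattern.

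**Lemma 1.** *Whp, for all row sets $I$, column sets $I'$, and factors $A,B$,*

$$\Big|\sum_{I\times I'}W_{ij}b_i^\top a_j\Big|\le O\big(\sqrt{(|I|+|I'|)\log M}\big)\Big(\frac1d\sum_{\Omega\cap(I\times I')}(b_i^\top a_j)^2\Big)^{1/2}.$$

*Proof.* Condition on $\Omega$ and normalize the last factor to one. The resulting unit vectors have a net of size $M^{O(|I|+|I'|)}$. At each net point the sum is standard Gaussian. Take a union bound over the nets and the sets. □

**Lemma 2.** *Whp there are asymptotically orthonormal families $(u_h)_{h\le k}$ and $(v_h)_{h\le k}$, with entries at most $(\log M)^3/\sqrt M$ in absolute value, such that*

$$\|Jv_h-g_hu_h\|+\|J^\top u_h-g_hv_h\|=o(1).$$

*Proof.* It suffices to obtain error $O(\epsilon)$ for each fixed $\epsilon>0$.

Suppose $g_h>1+\sqrt\alpha+\epsilon$. The corresponding unit eigenvector of $\mathsf J$ satisfies $z=\sum_{m\ge0}g_h^{-m-1}\mathsf W^m\mathsf J^*z$. Truncating at $m\le\log M$ costs $o(1)$. By (F2), $\mathsf J^*z$ is within $o(1)$ of a combination of the zero-padded columns $\boldsymbol x^*$ of $A^*,B^*$, with coefficients $O(M^{-1/2})$.

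The law of $\mathsf W$ is invariant under conjugation by random diagonal signs. Hoeffding's inequality therefore gives $\|\mathsf W^m\boldsymbol x^*\|_\infty\le\|W\|^m\log^2M$ for all these $m$, whp. Summing the series gives the required approximation of $z$.

For the other $h$, at least $c'M$ singular values of $J$, including $g_h$, lie within $\epsilon$ of $1+\sqrt\alpha$. Take independent normalized Gaussian combinations of the corresponding singular pairs. Their entries are $O(\sqrt{\log M/M})$, and all the vectors chosen are asymptotically orthonormal. □

Put $\Lambda=\omega C^{-1}$ and $\Gamma_v=\Lambda+d^{-1}\sum_{w\sim v}S_w$.

**Lemma 3.** *Every local solution satisfies*

$$\Gamma_vx_v=(\mathsf JX)_v, \tag{6}$$

$$\Sigma_j=\omega\Gamma_j^{-1}\preceq C\ \ (\text{for PB}),\qquad \omega=1\ \text{ or }\ \omega|\Omega|=V_0+\mathcal H, \tag{7}$$

$$S_B=\kappa MC,\qquad S_A=(\kappa+\theta)MC. \tag{8}$$

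*Proof.* Equations (6) and (7) are stationarity conditions. Stationarity in $C$ gives $(S_A+S_B)_{hh}=(L+M)c_h$. The transformation

$$(A,B,\Sigma_j)\mapsto(AE,\,BE^{-\top},\,E^\top\Sigma_jE) \tag{9}$$

preserves $\mathcal H$. Differentiating $F$ at $E=I$ gives

$$C^{-1}S_A-S_BC^{-1}=\theta MI. \tag{10}$$

This determines the diagonals in (8). If $c_h\ne c_l$, the $(h,l)$ and $(l,h)$ entries of (10) force $(S_A)_{hl}=(S_B)_{hl}=0$.

If $c_h=c_l$, they give $(S_A)_{hl}=(S_B)_{hl}$. In that case, small rotations in the $(h,l)$ plane preserve $F$, so they produce local minimizers. The entry $(S_A+S_B)_{hh}$ is then constant along the rotation, and hence $(S_A+S_B)_{hl}=0$. □

## B LINEAR SYSTEMS WITH A GAUSSIAN FIELD

Condition on $\Omega$ satisfying (F1). Fix a vertex set $\mathcal V$ that omits $O(\eta^7M)$ vertices. Vectors in this appendix have one block in $\mathbb R^k$ for each $v\in\mathcal V$.

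Fix a vector $f$ and symmetric block-diagonal matrices $N,D,T$, with $0\preceq D,T\preceq I$. Let

$$\mathcal L=N-D(\mathsf W_{\mathcal V}\otimes I_k)D,$$

and let $\xi\sim\mathcal N(0,T)$ be independent of $\mathsf W_{\mathcal V}$. Call $y$ an *approximate solution* if $\|\mathcal Ly-\xi-f\|^2\le\nu M$. Both lemmas below are uniform in the fixed data.

**Lemma 4.** *Let $K\ge1$ be polylog, $\delta=\eta^3/K$, and $0<\lambda=O(1)$. Let $\mathcal I$ be one side of $\mathcal V$, and put*

$$q(y)=\frac1M\sum_{w\in\mathcal V\setminus\mathcal I}D_wy_wy_w^\top D_w,\qquad \Phi_0(y)=\sum_{v\in\mathcal I}\operatorname{tr}T_v\big(T_v+D_vq(y)D_v+\delta I\big)^{-1}.$$

*With probability at least $1-2e^{-\eta^3M}$, every approximate solution with $\|y\|^2\le KM$ and $\max_v\|D_vy_v\|^2\le K$ satisfies*

$$\sum_{v\in\mathcal I}\big(2\lambda y_v^\top\xi_v-\lambda^2y_v^\top T_vy_v\big)\le\Phi_0(y)+\eta M. \tag{11}$$

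*Proof.* Write $\xi=T^{1/2}\zeta$ with $\zeta$ standard Gaussian, and let $n=k|\mathcal V|$. Define

$$\rho(y)=\exp\Big(-\frac{\|\mathcal Ly-\xi-f\|^2}{2\delta}-\frac{\delta\|y\|^2}2\Big),\quad \Pi=(\mathcal L^2/\delta+\delta I)^{-1},\quad \ell=-\tfrac12\log\det\Pi .$$

We construct a set of small expected $\rho$-mass, and show that a violation of (11) would give it large mass.

*Step 1: the expected mass.* For fixed $y$, let $\Xi(y)$ be the covariance of $\mathcal Ly$. Tilt the law of $(W,\zeta)$ by $\rho(y)$. Under the tilted law, $\zeta$ is Gaussian with covariance

$$I-T^{1/2}(T+\Xi(y)+\delta I)^{-1}T^{1/2}.$$

Write the trace of its restriction to $\mathcal I$ as $k|\mathcal I|-\Phi(y)$, and set

$$\mathcal B=\big\{y:\ \|(\zeta-\lambda T^{1/2}y)_{\mathcal I}\|^2\le k|\mathcal I|-\Phi(y)-\eta M/2\big\}.$$

A Gaussian vector $z$ of dimension at most $n$, with any mean and covariance $\Sigma\preceq I$, satisfies $\Pr(\|z\|^2\le\operatorname{tr}\Sigma-s)\le e^{-s^2/(4n)}$. Applying this for each $y$ and integrating gives

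$$\mathbb E\int_{\mathcal B}\rho\le e^{-c'\eta^2M}\,\mathbb E\int\rho\le e^{-c'\eta^2M}(2\pi)^{n/2}\,\mathbb Ee^{-\ell}.$$

As a function of the standardized entries of $W$, the spectral statistic $\ell$ is $O(\delta^{-1}\sqrt{M/d})$-Lipschitz. Gaussian concentration yields

$$\mathbb E\int_{\mathcal B}\rho\le(2\pi)^{n/2}\exp(-\mathbb E\ell-c'\eta^2M+\eta^3M). \tag{12}$$

*Step 2: three typical events.* Outside probability $e^{-M}+e^{-c'\eta^2M}+e^{-\eta^3M}$, we have

$$\ell\le\mathbb E\ell+\eta^3M,\qquad \|\zeta_{\mathcal I}\|^2\le k|\mathcal I|+\eta M/10,$$

$$\log\det(I+T\Pi)\le(\xi+f)^\top\Pi(\xi+f)+2\eta^3M .$$

The last bound is Markov's inequality applied to $\mathbb E_\xi e^{-(\xi+f)^\top\Pi(\xi+f)/2}\le\det(I+T\Pi)^{-1/2}$.

*Step 3: a violation gives large mass.* Assume these events, and let $y$ satisfy the hypotheses but violate (11). Then

$$\|(\zeta-\lambda T^{1/2}y)_{\mathcal I}\|^2\le k|\mathcal I|-\Phi_0(y)-0.9\eta M. \tag{13}$$

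We also have $\rho(y)\ge e^{-\eta^3M}$ and $(\xi+f)^\top\Pi(\xi+f)\le2\delta\|y\|^2+\nu M\le3\eta^3M$. Hence $\log\det(I+T\Pi)\le5\eta^3M$.

Draw $z\sim\mathcal N(0,\Pi')$, where $\Pi'=(\Pi^{-1}+T)^{-1}\preceq I/\delta$. Then $\mathbb E_zz^\top Tz\le\log\det(I+T\Pi)$. With probability at least $3/4$, the following three statements hold:

- $z^\top Tz\le50\eta^3M$.
- $\max_v\|z_v\|$ is polylog.
- $q(y+z)\succeq q(y)-\nu I$. Indeed, $q(z)\succeq0$, and the cross terms are centered Gaussians of variance $O(K/(\delta M))$.

Put $x'=D(y+z)$. The diagonal blocks of $\Xi(y+z)$ are $d^{-1}\sum_{w\sim v}D_vx'_wx_w'^\top D_v$. Its other nonzero blocks are $d^{-1}D_vx'_wx_v'^\top D_w$ for $v\sim w$, and their total squared Frobenius norm is $\nu M$. By (5) and the resolvent identity,

$$\Phi(y+z)\le\Phi_0(y+z)+\nu M\le\Phi_0(y)+\nu M .$$

Replacing $y$ by $y+z$ changes the left side of (13) by $O(\eta^{3/2}M)$. Thus $y+z\in\mathcal B$.

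The symmetric set $\{z:y\pm z\in\mathcal B\}$ therefore has probability at least $1/2$. Since

$$\rho(y+z)+\rho(y-z)\ge2\rho(y)e^{-z^\top\Pi'^{-1}z/2},$$

we obtain

$$\int_{\mathcal B}\rho\ge\tfrac12\rho(y)(2\pi)^{n/2}(\det\Pi')^{1/2}\ge\tfrac12(2\pi)^{n/2}e^{-\mathbb E\ell-5\eta^3M}.$$

By (12) and Markov's inequality, this has probability at most $e^{-c'\eta^2M/2}$. □

The next lemma is needed only for PB with $\alpha\le0.505$.

**Lemma 5.** *Let $\alpha\le0.505$, $\mu_0=0.999(1+\alpha/2)$, and $\beta=1.4\sqrt\alpha<0.995$. Suppose that $N=I$ and $\|f\|^2=O(M)$. Suppose also that all rows have $T_i=0$ and $D_i=D_0$, with $\|D_0\|^2\le1/\mu_0$. With probability at least $1-e^{-c'\eta^6M}$, every approximate solution with $\|y\|^2=O(M\log M)$ satisfies*

$$y^\top\xi\le\frac{\operatorname{tr}T}{1-\beta}+O(\eta M).$$

*Proof.* Let $\varepsilon=\eta^2$, $G=(\mathcal L-\mathrm i\varepsilon)^{-1}$, and $\Pi=\varepsilon^2(\mathcal L^2+\varepsilon^2)^{-1}$. Then $y=(\operatorname{Re}G)\mathcal Ly+\Pi y$.

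*Step 1: reduction to the mean resolvent.* Given $W$, apply the tail bounds for Gaussian linear and quadratic forms. Outside probability $e^{-c'\eta^6M}$, we have $\|\xi\|^2=O(M)$ and

$$\xi^\top(\operatorname{Re}G)(\xi+f)\le\operatorname{tr}T\operatorname{Re}G+\eta M,\qquad 2\xi^\top\Pi^2f\ge-\eta^3M .$$

Since $\|\Pi(\xi+f)\|\le\varepsilon\|y\|+\sqrt{\nu M}$, the second bound gives $\|\Pi\xi\|^2=O(\eta^3M)$. Hence $\xi^\top\Pi y\le\eta M$.

The trace $\operatorname{tr}T\operatorname{Re}G$ is $O(\varepsilon^{-2}\sqrt{M/d})$-Lipschitz in the standardized noise. It is therefore within $\eta M$ of its mean outside probability $e^{-M}$. With $m_v=\mathbb EG_{vv}$, we conclude that

$$y^\top\xi\le\sum_j\operatorname{tr}T_j\operatorname{Re}m_j+O(\eta M). \tag{14}$$

*Step 2: the self-consistent equation.* The matrices $m_v$ are complex symmetric, with $\operatorname{Im}m_v\succeq0$ and $\|m_v\|\le1/\varepsilon$. Put $z=1-\mathrm i\varepsilon$. Gaussian integration by parts in

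$$zG_{vv}-\sum_w\mathsf W_{vw}D_vD_wG_{wv}=I$$

gives

$$\Big(z-\frac1d\sum_{w\sim v}D_vD_wm_wD_wD_v\Big)m_v=I+O(\nu).$$

The errors are controlled by $\sum_w\|G_{wv}\|^2\le k/\varepsilon^2$ and by the Poincaré bound $O(1/(d\varepsilon^4))$ on the variance of each entry of $G$. The matrix in parentheses has imaginary part at most $-\varepsilon I$, so its inverse has norm at most $1/\varepsilon$.

Let $\mathcal V$ contain $\alpha'M$ rows, so that $\alpha'=\alpha-o(1)$. Let $\bar m$ be the average of their $m_i$. Define

$$\chi=\alpha'D_0\bar mD_0,\qquad \tilde m_j=(z-D_j\chi D_j)^{-1},\qquad H_j=D_0D_j\tilde m_jD_jD_0,$$

$$\bar H=\frac1M\sum_jH_j,\qquad \tilde m=(z-\bar H)^{-1}.$$

By (5), $\sum_j\|m_j-\tilde m_j\|\le\nu M$ and $\|\bar m-\tilde m\|\le\nu$.

*Step 3: a bound on $\chi$.* Taking imaginary parts gives $\operatorname{Im}H_j\succeq\alpha'H_j(\operatorname{Im}\bar m)H_j^*$. By Jensen's inequality, the same holds for $\bar H$. Let $Y_0=\operatorname{Im}\tilde m\succ0$ and $N_0=\tilde m\bar H=z\tilde m-I$. Then

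$$Y_0=\tilde m(\varepsilon+\operatorname{Im}\bar H)\tilde m^*\succeq\alpha'N_0Y_0N_0^*,$$

where the term $\varepsilon$ absorbs the negligible error from replacing $\bar m$ by $\tilde m$.

Write $N_0=N_1+\mathrm iN_2$ with $N_1,N_2$ real symmetric. Testing against real vectors gives $\alpha'(N_1Y_0N_1+N_2Y_0N_2)\preceq Y_0$. Testing against eigenvectors of $N_1$ and $N_2$ then gives $\|N_1\|,\|N_2\|\le1/\sqrt{\alpha'}$. Therefore

$$\operatorname{Re}\chi\preceq\frac{\alpha+\sqrt\alpha+o(1)}{\mu_0}I\preceq\beta I,$$

because $(1+\sqrt\alpha)/(1+\alpha/2)\le(1+\sqrt3)/2<1.37$. It follows that $\|\tilde m_j\|\le1/(1-\beta)$. Substitute this in (14). □

## C PROOF OF THEOREM 2

The existence proof needs a slightly stronger statement. Call a point *admissible* if:

- **(A1)** Equation (6) holds outside a set $Z_0$ of at most $Md^{-1/100}$ vertices, and $x_v^\top\Gamma_vx_v\le x_v^\top(\mathsf JX)_v$ for all $v$.
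- **(A2)** Equation (7) holds.
- **(A3)** The matrices $C^{-1/2}S_BC^{-1/2}/M-\kappa I$ and $C^{-1/2}S_AC^{-1/2}/M-(\kappa+\theta)I$ have norm at most $\kappa/1000$.

Since $\Sigma_j\preceq C$, admissible points satisfy

$$A^\top A,\ B^\top B\succeq0.999\,\kappa MC. \tag{15}$$

Local solutions are admissible by Lemma 3. Theorem 2 thus follows from (15) and the next lemma.

**Lemma 6.** *Whp, all admissible points and all sets $Z$ of at most $\eta^8M$ vertices satisfy*

$$\sum_{v\in Z}x_v^\top C^{-1}x_v=O(\eta M).$$

*Proof. Step 1: energy bounds.* Let $\mathcal N^2=d^{-1}\sum_\Omega(b_i^\top a_j)^2$. Sum (A1) over either side, and use Lemma 1 and (F2):

$$\mathcal N^2\le\sum_{v\in\text{side}}x_v^\top\Gamma_vx_v\le\langle J,BA^\top\rangle\le O(\sqrt{M\log M})\,\mathcal N .$$

All these quantities are therefore $O(M\log M)$. The covariance part of $\mathcal H$ is $\theta\sum_j\operatorname{tr}\Sigma_j(\Gamma_j-\Lambda)\le\omega kM$. By (7) and (F2), we obtain

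$$\omega=1+\nu,\qquad\sum_vx_v^\top\Gamma_vx_v+\frac1d\sum_\Omega\operatorname{tr}S_iS_j=O(M\log M). \tag{16}$$

*Step 2: a basis in which most vertices are bounded.* Put $t=\eta^{-19}\log^2M$, and call a pair $(i,j)$ bad if $\operatorname{tr}S_iS_j>t$. By sign-pattern counting, there are $M^{O(M)}$ possible sets of bad pairs. By Chernoff's bound, whp each such set of size at least $\eta^{19}M^2$ contains at least $\eta^{19}Md/2$ observed pairs. That would contradict (16), so fewer than $\eta^{19}M^2$ pairs are bad.

Sample $n_0=\lceil\eta^{-9}\rceil$ rows and $n_0$ columns independently and uniformly. Let $G_B,G_A$ be the sums of their matrices $S_v$. With probability $1-o(1)$, no sampled pair is bad, and then $\operatorname{tr}G_AG_B\le n_0^2t$.

For an additional random row $i$, exchangeability gives $\mathbb E\operatorname{tr}S_i(G_B+S_i)^+\le k/(n_0+1)$. If this trace is at most $1/2$, then $S_i\preceq G_B$. The same holds for columns. By Markov's inequality, some sample has no bad pair and satisfies $S_i\preceq G_B$, $S_j\preceq G_A$ outside a set $Z_1$ of $O(\eta^9M)$ vertices. We add $Z_0$ to $Z_1$.

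Enlarge $G_A,G_B$ slightly to make them positive definite, and choose the transformation (9) that makes them equal. In this basis, $\|S_v\|$ is polylog outside $Z_1$. The equations keep their form if $\Lambda$ is replaced by $\Lambda_v=E^\top\Lambda E$ on rows and $\Lambda_v=E^{-1}\Lambda E^{-\top}$ on columns.

*Step 3: the main inequality.* Let $Z\supseteq Z_1$ have at most $\eta^7M$ vertices, and let $\mathcal V$ be its complement. Put

$$\tau_v=\frac1d\sum_{w\in Z,\,w\sim v}x_wx_w^\top,\qquad\Theta_v=\frac1d\sum_{w\in Z,\,w\sim v}S_w .$$

Let $Z'$ be the row part or the column part of $Z$. Let the opposite side have $n'$ vertices, and define

$$\mathfrak m=\sum_{w\in Z'}x_w^\top\Lambda_wx_w,\qquad P=\sum_{w\in Z'}x_w^\top(\mathsf WX)_w,\qquad Q=\sum_{v\text{ opposite}}x_v^\top\tau_vx_v .$$

Let $R=\theta\sum_j\operatorname{tr}\tau_j\Sigma_j$ if $Z'$ consists of rows, and $R=0$ otherwise. These four quantities do not depend on the basis.

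Sum (A1) over $Z'$. By Cauchy–Schwarz, the signal contributes at most $(2|Z|\log^4M)^{1/2}\mathcal N\le\eta M$. Thus

$$\mathfrak m+Q+R\le P+\eta M. \tag{17}$$

We now put (6) in the form of Appendix B. For $v\in\mathcal V$, set $s_v=M^{-1}\sum_wS_w$ and $\Upsilon_v=M^{-1}\sum_wx_wx_w^{*\top}$. Both sums run over the side of $\mathcal V$ opposite to $v$. Define

$$D_v=(I+\Lambda_v+\Theta_v)^{-1/2},\quad N_v=I+D_v(s_v-I)D_v,\quad T_v=D_v\tau_vD_v,$$

$$y_v=D_v^{-1}x_v,\quad \xi_v=\sum_{w\in Z}\mathsf W_{vw}D_vx_w,\quad f_v=D_v\Big(\Upsilon_vx_v^*+\sum_{w\in Z}\mathsf J^*_{vw}x_w\Big).$$

By (5) and (6), $y$ is an approximate solution. By Step 2 and (16), it satisfies the bounds of Lemma 4 with a polylog $K$.

These data depend on the noise, so we take a union bound. Given $\Omega$ and $Z$, they are determined by $O(|Z|+1)$ real parameters: $(x_w,S_w)_{w\in Z}$ and the two values of each of $\Lambda_v,s_v,\Upsilon_v$. Although the parameters may be unbounded, $D_v$ and $D_vx_w/\sqrt d$ have norm at most one for $w\in Z$, $w\sim v$. Also, $N_v$ and $f_v$ are polynomially bounded.

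The counting principle gives a net for these quantities. Including the choice of $Z$, it has $\exp(O(\eta^7M\log M))$ points. At each net point, $\xi$ is $\mathcal N(0,T)$ and independent of $\mathsf W_{\mathcal V}$, because they use disjoint edges. Hence (11) holds whp at all net points. Rounding the data changes the residual and both sides of (11) negligibly.

Since $D_v\preceq I$, the $v$th term of $\Phi_0(y)$ is at most $\operatorname{tr}\tau_v(\tau_v+q+\delta I)^{-1}$, where $q=q(y)$. This expression is increasing and concave in $\tau_v$. By (F1), the average of $\tau_v$ over the opposite side is at most $(1+\nu)M^{-1}\sum_{Z'}x_wx_w^\top$. Moreover, $\sum_{Z'}x_wx_w^\top+Mq$ is $B^\top B$ or $A^\top A$. Jensen's inequality and (15) therefore give

$$\Phi_0(y)\le\frac{(1+\nu)n'}{0.999\,\kappa M}\,\mathfrak m .$$

By Lemma 1, edges inside $Z$ contribute at most $\eta M$ to $P$ in absolute value. Take $\lambda=2/\beta$ in (11), with $\beta=1$ or $\beta=1.4\sqrt\alpha$. We obtain

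$$\beta P-Q\le\frac{(1+\nu)\beta^2n'}{4\cdot0.999\,\kappa M}\,\mathfrak m+O(\eta M). \tag{18}$$

For $\beta=1$, the coefficient of $\mathfrak m$ is below $0.995$ in two cases:

- $Z'$ consists of columns, since $n'=\alpha M$ and $\kappa\ge\alpha/2$;
- $Z'$ consists of rows and $\kappa\ge0.2525$.

In these cases, (17) and (18) give $\mathfrak m=O(\eta M)$. Any set of size $\eta^8M$ can be included in $Z$. The lemma is thus proved except for rows in PB with $\alpha\le0.505$.

*Step 4: the remaining case.* Use the basis $E=\Lambda^{1/2}$. Then

$$\Lambda_j=I,\qquad\Sigma_j\preceq\omega I,\qquad\|S_A\|=O(M),\qquad\mu:=\Lambda_i+S_A/M\succeq\mu_0I .$$

The columns that lie in $Z_0$ or have $\|a_j\|>d^{1/100}$ form a small set $Z_c$. The result for columns holds for every $a$, so $\sum_{Z_c}\operatorname{tr}S_j\le\nu M$. By (5) and the degree bounds, $\sum_i\|\Gamma_i-\mu\|\le\nu M$.

Outside a small set of rows, we therefore have both $\|\Gamma_i-\mu\|\le\nu$ and (6). These rows satisfy $\sum\|b_i\|^2\le4\|JA\|_{\rm Fro}^2=O(M)$. Let $Z_2$ consist of the small exceptional set and the rows with $\|b_i\|^2>\eta^{-9}$. Then $|Z_2|=O(\eta^9M)$.

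Take $Z\supseteq Z_1\cup Z_2$ in Step 3, with row part $Z'$. Now let $\mathcal V$ be the complement of $Z'\cup Z_c$, and set

$$D_i=\mu^{-1/2},\qquad D_j=(I+q+\tau_j)^{-1/2},\qquad N=I .$$

Define $y$ as before. On columns, define $T,\xi,f$ as before. On rows, take $T_i=0$, $\xi_i=0$, and $f_i=D_i\Upsilon_ix_i^*$.

The field on the rows coming from $Z_c$ has squared norm at most $\|J\|^2\nu M$. Together with (5) and (F2), this shows that $y$ is an approximate solution. We have $\|y\|^2=O(M\log M)$ by (16). Also $\|f\|^2=O(M)$, because $\|\Upsilon_v\|=O(1)$ and the part coming from $Z'$ has squared norm at most $\|\mathcal P_\Omega(U^*)\|_{\rm Fro}^2/\sigma^2$.

These data again have a net of size $\exp(O(\eta^7M\log M))$, so Lemma 5 applies uniformly. Lemma 1 gives $|P-y^\top\xi|\le\eta M$, while (5) and (7) give $\operatorname{tr}T\le R+\nu M$. Hence $(1-\beta)P\le R+O(\eta M)$ with $\beta=1.4\sqrt\alpha$. Using (17), (18) and $\kappa=\alpha/2$, we conclude that

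$$\mathfrak m\le\beta P-Q+O(\eta M)\le0.99\,\mathfrak m+O(\eta M).\qquad\square$$

## D PROOF OF THEOREM 1(ii) AND (iii)

Work on the high-probability events above, and take any sequence of local solutions. It suffices to prove the claims along subsequences on which the bounded scalar quantities below converge. By (16), $\omega\to1$. By Lemma 6, small sets contribute $\nu M$ to $\sum_vx_v^\top C^{-1}x_v$.

*Step 1: the prior variances are of order one.* Let $c_+=\max_hc_h$. Discard the small set on which $\|x_v\|^2>d^{1/50}c_+$. Then (5), (8) and (15) give

$$c'Mc_+^2\le\mathcal N^2\le\langle J,BA^\top\rangle=O(Mc_+).$$

Thus $c_+=O(1)$. It follows that $\sum_v\operatorname{tr}S_v=O(M)$, and that small sets contribute $\nu M$ to this sum.

By (5) and the degree bounds, there is a small set $Z$ outside which $\|x_v\|\le d^{1/100}$ and $\|\Gamma_v-\bar\Gamma_v\|\le\nu$. Here $\bar\Gamma_v$ is the diagonal matrix

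$$\bar\Gamma^{\rm row}=\Lambda+(\kappa+\theta)C\quad\text{or}\quad\bar\Gamma^{\rm col}=\Lambda+\kappa C .$$

Multiply coordinate $h$ of (6) by $b_{ih}$, and sum over rows outside $Z$. This gives $(\kappa-o(1))M\le O(M\sqrt{c_h})$. Hence $c_h$ is also bounded away from zero.

*Step 2: first-order conditions.* Let $z$ have norm $O(1)$, and norm $o(1)$ on $Z$. Equation (6) gives

$$\sum_vz_v\big((\mathsf JX)_v-\bar\Gamma_vx_v\big)=o(\sqrt M). \tag{19}$$

The part on $Z$ is bounded by Cauchy–Schwarz and $\|J\|=O(1)$. We may take $z$ to be $\widehat u_l$, $\widehat v_l$, or a vector from Lemma 2.

The $\widehat u_h$ are orthogonal by (8). Evaluate $\boldsymbol b_l^\top J\boldsymbol a_h$ from both sides using (19). This shows that the $\widehat v_h$ are asymptotically orthogonal and that

$$\widehat u_l^\top J\widehat v_h=\widehat g_h\mathbf 1_{l=h}+o(1),\qquad \widehat g_h^2:=\bar\Gamma^{\rm row}_{hh}\bar\Gamma^{\rm col}_{hh}=\Psi(t_h)+o(1), \tag{20}$$

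where $t_h=\kappa c_h^2$. It also gives

$$\frac{\widehat\gamma_h}{\sigma\sqrt M}=\frac{\|\boldsymbol a_h\|\|\boldsymbol b_h\|}M=\frac{\widehat g_ht_h}{1+t_h}+o(1). \tag{21}$$

Order the $\widehat g_h$ decreasingly. By (20) and interlacing, $\widehat g_h\le g_h+o(1)$.

*Step 3: the largest singular values are selected.* Suppose that $\widehat g_h<g_h$ in the limit. Let $\pi_{lm},\pi'_{lm}$ be the limits of $u_l^\top\widehat u_m$ and $v_l^\top\widehat v_m$. Lemma 2 and (19) give

$$\widehat g_m\pi_{lm}=g_l\pi'_{lm},\qquad\widehat g_m\pi'_{lm}=g_l\pi_{lm}.$$

Thus $\pi=\pi'$, and $\pi_{lm}=0$ for $l\le h\le m$. Choose a unit vector $w\in\mathbb R^h$ with $\sum_lw_l\pi_{lm}=0$ for all $m<h$. Then $u=\sum_lw_lu_l$ and $v=\sum_lw_lv_l$ are asymptotically orthogonal to all $\widehat u_m$ and $\widehat v_m$, respectively. Also $u^\top Jv\ge g_h-o(1)$.

Perturb $(\boldsymbol b_h,\boldsymbol a_h)$ in the direction

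$$u'=(M/\bar\Gamma_{hh}^{\rm row})^{1/2}u,\qquad v'=(M/\bar\Gamma_{hh}^{\rm col})^{1/2}v ,$$

whose entries are polylog. The second-order coefficient of $2\omega F$ is

$$\sum_iu_i'^2(\Gamma_i)_{hh}+\sum_jv_j'^2(\Gamma_j)_{hh}-2u'^\top Jv'+\frac2d\sum_\Omega u_i'v_j'(b_i^\top a_j+b_{ih}a_{jh}).$$

By (5) and the degree bounds, $\sum_v\|\Gamma_v-\bar\Gamma_v\|\le\nu M$. Each of the first two sums is therefore $M+o(M)$. The last sum is $o(M)$, by orthogonality and the bound on $\|\Delta\|$. The coefficient is thus at most $2M(1-g_h/\widehat g_h)+o(M)<0$, a contradiction. Hence $\widehat g_h=g_h+o(1)$.

Ky Fan's inequality gives $\sum_h\|J\widehat v_h\|^2\le\sum_hg_h^2+o(1)$. Together with (20), this forces $\|J\widehat v_h-g_h\widehat u_h\|=o(1)$. The same argument applies to $J^\top$.

*Step 4: the larger root is selected.* Fix $h$. Outside $Z$, rescale $b_{ih}$, $a_{jh}$, and the $h$th row and column of $\Sigma_j$ by three separate factors. Rescale $c_h$ by a fourth factor. Along this family, $\mathcal H$ is a polynomial.

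Edges inside $Z$ contribute a constant. Edges leaving $Z$ contribute $O(\sum_{v\notin Z}\operatorname{tr}S_v\operatorname{tr}\Theta_v)$ to each coefficient, with $\Theta_v$ as in Appendix C. This is $o(M)$. Indeed, $\Theta_v\preceq\Gamma_v=O(1)$ outside $Z$, and $\sum_v\operatorname{tr}\Theta_v\le\nu M$, so $\Theta_v$ is negligible outside a small set.

Apply (5) to the remaining edges, and recall that $S_B$ is diagonal. Up to a constant, $2F/M$ converges locally in $C^2$ to

$$-2gab+b^2(a^2+\theta s)+\frac{a^2+b^2+\theta s}c+(1+\alpha)\log c-\theta\log s .$$

Here $g=\lim g_h$, and $a,b,s,c$ represent $\|\boldsymbol a_h\|/\sqrt M$, $\|\boldsymbol b_h\|/\sqrt M$, the average of $(\Sigma_j)_{hh}$, and $c_h$. For MAP, $s$ is absent. The limit point is stationary and has a positive semidefinite Hessian.

Minimizing over $(a,s)$ and putting $t=b^2c$ gives

$$\varphi_g(t,c)=-\frac{g^2t}{1+t}+\theta\log(1+t)+\frac t{c^2}+2\kappa\log c+\theta . \tag{22}$$

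The limit point lies on the curve of these partial minimizers with $t=\kappa c^2$. Along that curve, the derivative in $t$ is $(\Psi(t)-g^2)/(1+t)^2$. The second-order condition gives $\Psi'(t)\ge0$, that is, $t\ge t_*$.

Equations (4), (20) and (21) now prove (iii). Finally, $g_k^2=\Psi(t_k)+o(1)\ge\Psi(t_*)-o(1)$ proves (ii). □

## E PROOF OF THEOREM 1(i)

*Step 1: a comparison problem.* Let $c_*=\sqrt{t_*/\kappa}$, and consider

$$\mathcal F=-2\langle J,BA^\top\rangle+\frac{\operatorname{tr}S_AS_B}M+\operatorname{tr}C^{-1}(S_A+S_B)+(L+M)\log\det C-\theta\sum_j\log\det\Sigma_j$$

on $C\succeq c_*I$. Put $\tilde B=BC^{1/2}/\sqrt M$. After minimizing over $A$ and the $\Sigma_j$, the function $\mathcal F/M$ becomes

$$-\operatorname{tr}(I+\tilde B^\top\tilde B)^{-1}\tilde B^\top JJ^\top\tilde B+\theta\log\det(I+\tilde B^\top\tilde B)+\operatorname{tr}C^{-2}\tilde B^\top\tilde B+2\kappa\log\det C+\theta k .$$

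Order the $c_h$ and the eigenvalues $t_h$ of $\tilde B^\top\tilde B$ decreasingly. Von Neumann's trace inequalities, applied to the first and third terms, give

$$\mathcal F/M\ge\sum_h\varphi_{g_h}(t_h,c_h). \tag{23}$$

Equality holds for factors aligned with the singular vectors of $J$.

The sign of $\partial_t\varphi_g$ is that of $\theta(1+t)+(1+t)^2/c^2-g^2$, which increases in $t$. So for each $c$ there is a unique minimizer $t_c\ge0$. The derivative of $\varphi_g(t_c,c)$ is $2(\kappa c^2-t_c)/c^3$, and it has the sign of $\Psi(\kappa c^2)-g^2$.

For $g^2>\Psi(t_*)$, the function $\varphi_g$ therefore has a unique minimizer on $\{t\ge0,\ c\ge c_*\}$. It is given by $c=c(g)>c_*$ and $t=\kappa c(g)^2$, where $\Psi(t)=g^2$. By hypothesis, $g_1,\dots,g_k$ lie in a fixed compact subset of this range. Denote the minimum of $\mathcal F$ by $\mathcal F_{\min}$.

*Step 2: a constrained minimizer.* Let $K=d^{1/100}$, and fix a constant $c^*>c(g_1)+1$. For a small constant $\epsilon_0>0$, minimize (1) subject to

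$$c_*\le c_h\le c^*,\qquad\sum_v(\|x_v\|-K)_+^2\le\epsilon_0M. \tag{24}$$

The variables $X,C$ range over a compact set, on which $V_0+\mathcal H\ge|\Omega|/2$. The objective is coercive in the other variables, so a minimizer exists. It satisfies (7).

If $\omega$ is estimated, eliminating it replaces $\mathcal H$ by $|\Omega|\log(1+\mathcal H/V_0)$, up to a constant. This function is increasing. By (F2), it equals $\mathcal H+o(M)$ whenever $|\mathcal H|=O(K^4M)$. The following two comparisons thus apply to both known and estimated noise. We omit the constant.

For an upper bound, build the minimizer of $\mathcal F$ from the vectors of Lemma 2 in place of the exact singular vectors. This point satisfies (24). By (5), it has $2F=\mathcal F_{\min}+o(M)$.

For a lower bound, shrink each $x_v$ of the constrained minimizer radially to norm at most $K$, obtaining $\bar X$. Then $\|X-\bar X\|_{\rm Fro}^2\le\epsilon_0M$. Shrinking does not increase the prior term or any $b_i^\top S_jb_i$. By (5),

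$$2F\ge\mathcal F(\bar X,\Sigma,C)-O\big(\sqrt{\epsilon_0M}(\|\bar X\|_{\rm Fro}+\sqrt M)\big)-o(M).$$

Since $BA^\top$ has rank at most $k$, the first two terms of $\mathcal F$ sum to at least $-kM\|J\|^2$. Hence $\mathcal F(\bar X,\Sigma,C)\ge\|\bar X\|^2_{\rm Fro}/c^*-O(M)$. Combining the two comparisons gives

$$\|X\|_{\rm Fro}^2=O(M),\qquad\mathcal F(\bar X,\Sigma,C)\le\mathcal F_{\min}+O(\sqrt{\epsilon_0}M). \tag{25}$$

*Step 3: the constraints are inactive.* By (23) and (25), each $(t_h,c_h)$ at $\bar X$ approaches the minimizer of $\varphi_{g_h}$ as $\epsilon_0\to0$, uniformly in large $M$. The constraints on $C$ are therefore inactive for small $\epsilon_0$.

Both trace inequalities behind (23) are nearly tight. Thus the matrix $C^{-1}\tilde B^\top\tilde BC^{-1}=C^{-1/2}S_BC^{-1/2}/M$ has trace close to $k\kappa$ and determinant close to $\kappa^k$. By the equality case of the AM–GM inequality and compactness, it is close to $\kappa I$.

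Along the transformations (9), $\mathcal F$ is at least $\mathcal F_{\min}$ and has second derivatives $O(M)$ near $E=I$. By (25), its gradient there is $O(\epsilon_0^{1/4}M)$, so (10) holds with that error. For a sufficiently small constant $\epsilon_0$, condition (A3) therefore holds with room to spare at $\bar X$, and hence also at $X$.

The last constraint in (24) is $C^1$ and has nonzero gradient when active. The Lagrange conditions read

$$(\Gamma_v+\lambda_vI)x_v=(\mathsf JX)_v,$$

where $\lambda_v\ge0$ vanishes unless $\|x_v\|>K$. By (25), there are $O(M/K^2)$ such vertices. So (A1) holds, and the minimizer is admissible.

Lemma 6 now gives $\sum_{\|x_v\|>K}\|x_v\|^2=o(M)$. The last constraint is therefore inactive too, and the constrained minimizer is a local minimizer of (1). □
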